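# Random-Fee Policy Optimization: Matching the Best Lower Probability Bound of Performance without Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Absolute Policy Optimization (APO) and related methods seek a high-confidence lower bound on the return with a stationary policy. The best such bound, however, generally requires a policy that remembers its past rewards. We determine how much of it survives without memory. Normalize returns to $[0,1]$, and suppose that some history-dependent policy earns at least $b$ with probability $1-e^{-L}$. We prove that some deterministic stationary policy has expected shortfall $O(1/L^2)$ below $b$, and that one reaches $b-\exp(-\Omega(L^{1/3}))$ with probability $0.99$. The constants do not depend on the discount factor or on the numbers of states and actions. The rate $1/L^2$ is optimal, even for randomized time-dependent Markov policies. By comparison, entropic objectives can lose $\Omega(1/L)$, and the APO objective a constant, however they are tuned. Our policy comes from Random-Fee Policy Optimization (RFPO), which solves logarithmically many Bellman equations on the original state space.

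## 1 Introduction

Trust region methods (Schulman et al., 2015) control the expected return, and say little about any single episode. Zhao et al. (2024) therefore proposed to raise a **lower probability bound** of performance, a level that the return reaches with high confidence. Their algorithm APO monotonically improves a mean–variance bound of this kind over stationary policies. Their theorem compares each iterate with the previous one. It does not say how the result, or any stationary policy, compares with the best bound that the environment allows.

Earlier work on such bounds falls into three groups. (i) **State augmentation** optimizes threshold probabilities and quantiles exactly, but the policy must carry a real-valued memory (White, 1993; Li et al., 2022). (ii) **Static surrogates** replace the tail by a Cantelli or Chernoff bound (Zhao et al., 2024; Hau et al., 2022; Marthe et al., 2025). These bounds are valid but can be far from optimal. (iii) **Nested risk measures** have stationary optimal policies, but they change the objective (Ruszczyński, 2010). Appendix A gives more detail.

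This leaves a basic question: **how close can a stationary policy come to the best lower probability bound of any policy?** One might expect the loss to grow with the horizon, since memory allows a correction after every step. We show that it does not, and we find its rate.

The contributions are as follows.

- We prove that the worst-case expected shortfall of stationary policies is $\Theta(1/L^2)$ at confidence $1-e^{-L}$. To our knowledge, this is the first sharp comparison of stationary and history-dependent lower probability bounds that is uniform in the horizon and the state space.
- We bound the confidence needed for a stationary policy to come within a slack $\epsilon$ with probability $1-\eta$. The bounds match up to constants when $\eta\le\epsilon$. For fixed $\eta$, a value of $L$ polylogarithmic in $1/\epsilon$ suffices, whereas entropic methods need $L=\Omega(1/\epsilon)$.
- We give an algorithm that attains the upper bounds without state augmentation.

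## 2 Problem Formulation

### 2.1 Notations

Let $(\mathcal S,\mathcal A,\gamma,r,P,\mu)$ be a finite Markov decision process (MDP) with $0<\gamma<1$ and initial distribution $\mu$. The rewards $r_t=r(s_t,a_t,s_{t+1})$ may have either sign. The performance is $R=\sum_{t\ge0}\gamma^tr_t$. **We assume that $R\in[0,1]$ on every possible trajectory from every state.** An affine change of the rewards always achieves this.

A general policy $\sigma$ may randomize and use the whole history. A *Markov* policy uses only the time and the current state. A *stationary* policy uses only the current state. We write $\Pr^\sigma$ when $s_0\sim\mu$, and $\Pr^\sigma_s$ when $s_0=s$.

Finite-horizon problems are a special case. Suppose that the horizon is $H$ and that every remaining total reward lies in $[0,1/2]$. Put the time $t$ into the state, add an absorbing state with zero reward, choose $\gamma$ with $\gamma^H\ge1/2$, and divide the reward at time $t$ by $\gamma^t$. Then $R$ is the original total reward, and stationary policies are the original Markov policies.

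### 2.2 Lower Probability Bound of Performance

Following Zhao et al. (2024), $b$ is a lower probability bound for $\sigma$ with confidence $p$ if $\Pr^\sigma(R\ge b)\ge p$.

**Definition 1 (Attainable Bound).** For $L>0$, a level $b$ is *$L$-attainable* if some general policy $\sigma$ has $\Pr^\sigma(R<b)\le e^{-L}$.

### 2.3 Problem

We measure the loss from stationarity in two ways. Both range over all MDPs as above, and $\pi$ denotes a deterministic stationary policy. The first is the worst-case expected shortfall,

$$
S^\star(L)\doteq\sup_{\text{MDP}}\ \sup_{b\ L\text{-attainable}}\ \min_\pi\ \mathbb E^\pi(b-R)_+ .
$$

The second is $L^\star(\epsilon,\eta)$, the infimum of the $L$ for which, in every MDP and for every $L$-attainable $b$, some $\pi$ has

$$
\Pr{}^\pi(R<b-\epsilon)\le\eta .
$$

## 3 Random-Fee Policy Optimization

RFPO works at scales $2^{-j}$, for $j=0,\dots,J$. Its parameters are positive integers $m_0,\dots,m_J$ with $m_j\le2m_{j+1}$. Put

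$$
\lambda_j\doteq4m_j2^j,\qquad M\doteq\textstyle\sum_jm_j ,
$$

so that $\lambda_0\le\dots\le\lambda_J$. Let $\alpha_0\equiv\lambda_0$. For $j\ge1$, let $\alpha_j(x)=\lambda_j$ if $x\le2^{-j}$, and $\alpha_j(x)=\alpha_{j-1}(x)$ otherwise. Define the loss function

$$
\ell_j(x)\doteq\lambda_j\int_{-\infty}^x\exp\Big(\int_0^u\alpha_j(v)\,dv\Big)du. \tag{1}
$$

It equals $e^{\lambda_jx}$ for $x\le2^{-j}$, and it treats larger losses with the milder risk aversion of the coarser scales.

For a bounded random variable $Y$, let $\rho_j(Y)$ be the unique $z$ with $\mathbb E\,\ell_j(z-Y)=1$. For $v:\mathcal S\to\mathbb R$, put

$$
(T_j^av)(s)\doteq\rho_j\big(r(s,a,s')+\gamma v(s')\big),\qquad s'\sim P(\cdot|s,a).
$$

We write $T_j^\pi$ when $a=\pi(s)$.

**First pass: from coarse to fine.** Solve

$$
V_0=\max_aT_0^aV_0,\qquad V_j=\max\Big\{V_{j-1}-2^{-j-1},\ \max_aT_j^aV_j\Big\}\quad(1\le j\le J). \tag{2}
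$$

Let $g_j(s)$ be an action that maximizes $(T_j^aV_j)(s)$.

**Second pass: from fine to coarse.** Set $Z_J=V_J$ and $\pi_J=g_J$. For $j=J-1,\dots,0$ and $0\le k\le m_j$, let $Z_j^k$ be the solution of the stopping problem

$$
Z_j^k=\max\Big\{V_j-k/\lambda_j,\ T_j^{\pi_{j+1}}Z_j^k\Big\}. \tag{3}
$$

Draw $k_j$ uniformly from $\{1,\dots,m_j\}$, independently of the earlier draws. Set $Z_j=Z_j^{k_j}$ and

$$
\pi_j(s)=\begin{cases}g_j(s)&\text{if }Z_j(s)=V_j(s)-k_j/\lambda_j,\\ \pi_{j+1}(s)&\text{otherwise.}\end{cases} \tag{4}
$$

The output is the deterministic stationary policy $\pi_0$, together with the bound $V_J$.

**Remark 1 (Why the Fee Is Random).** The cautious policy $\pi_{j+1}$ must sometimes hand control to the bolder $g_j$, and $k/\lambda_j$ is a fee for doing so. A stationary policy cannot remember the handover. A trajectory may therefore take a bold step, lose a little, and return to caution with the loss locked in. This is likely only if the handover was barely worth its fee. The weight of these near-ties at fee $k$ is bounded by the gain from lowering the fee to $k-1$. The gains telescope, so most fees produce few near-ties.

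### 3.1 Theoretical Guarantees for RFPO

**Theorem 1 (Price of Stationarity).** There are universal constants $c,C>0$ such that the following hold.

(a) For $L\ge1$,
$$
\frac c{L^2}\le S^\star(L)\le\frac C{L^2}.
$$

(b) For $0<\eta\le\epsilon\le1/100$,
$$
\frac c\epsilon\log\frac{e\epsilon}\eta\le L^\star(\epsilon,\eta)\le\frac C\epsilon\log\frac{e\epsilon}\eta .
$$

(c) For $0<\epsilon\le\eta\le1/100$,
$$
\frac c\eta\cdot\frac{\log(1/\epsilon)}{\log(1/\eta)}\le L^\star(\epsilon,\eta)\le\frac C\eta\log^3\frac{e\eta}\epsilon .
$$

RFPO attains the upper bounds on average over its fees. The lower bounds remain true if all randomized Markov policies are allowed.

The upper bounds follow from a guarantee that holds at every state. Put

$$
\omega(x)\doteq e^{-x}+\int_x^\infty\frac{e^{-v}}v\,dv .
$$

**Theorem 2 (Guarantee for RFPO).**

(i) *Monotonicity.* $V_J=Z_J\le Z_{J-1}\le\dots\le Z_0$.

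(ii) *Optimality.* For every state $s$, every general policy $\sigma$ and every $y\le1$,
$$
V_J(s)\ge y-e^{11M}\Pr{}_s^\sigma(R<y).
$$

(iii) *Confidence.* For every state $s$ and all $\epsilon_0,\dots,\epsilon_J>0$,
$$
\mathbb E_{\rm fees}\Pr{}_s^{\pi_0}\Big(R<V_J(s)-\sum_{j=0}^J\epsilon_j\Big)\le e^{-\lambda_J\epsilon_J}+\sum_{j<J}\frac4{m_j}\,\omega(\lambda_j\epsilon_j).
$$

With integer rewards and a finite horizon, no slack is needed.

**Corollary 1 (Exact Threshold).** Consider a finite-horizon MDP with integer rewards, in which every remaining total reward lies in $[0,N]$, where $N\ge1$. Suppose that some policy reaches the integer $b$ with probability at least $1-e^{-L}$. Then some deterministic Markov policy reaches $b$ with probability at least $1-C\log^2(2N)/L$.

The proofs are in Appendices B and C.

## 4 Practical Implementation

**Parameter Schedule.** All our results use two integers $m\ge1$ and $q\ge0$, with

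$$
J=q+\lceil4\log_2m\rceil,\qquad m_j=\big\lceil m\,2^{-(j-q)_+/4}\big\rceil. \tag{5}
$$

Then $m_j\le2m_{j+1}$, $m_J=1$ and $M\le(q+13)m$. Theorem 1(a) uses $q=0$ and $m=\Theta(L)$.

**Computational Cost.** Equation (3) is solved only for the fee that is drawn. RFPO therefore computes $2J+1$ fixed points, each of a $\gamma$-contraction on $\mathbb R^{\mathcal S}$. Evaluating $\rho_j$ is a monotone root search in one variable. The algorithm does not use $b$, $\mu$ or the competing policy. Our analysis assumes a known model and exact fixed points.

## 5 Tightness and Comparison

This section answers two questions.

**Q1:** Can another memoryless method do better than RFPO?

**Q2:** Can existing objectives, suitably tuned, do as well?

### 5.1 Comparison to All Markov Policies

**Proposition 1 (Hard Instances).** Let $n,B\ge1$ be integers, let $0<p\le1/2$, and put $d=(8n)^{-B}/3$. There is an MDP in which some general policy has $\Pr(R<1/4)\le p^{nB}$, while every randomized Markov policy has

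$$
\Pr(R\le1/4-d)\ge\frac p{2n}.
$$

This gives the lower bounds in Theorem 1. It answers **Q1** up to constants in parts (a) and (b), and up to a factor polylogarithmic in $1/\epsilon$ in part (c).

### 5.2 Comparison to Mean–Variance and Entropic Objectives

The strongest earlier guarantee that we know comes from the entropic value $-\lambda^{-1}\log\mathbb E e^{-\lambda R}$, which a time-dependent Markov policy maximizes (Hau et al., 2022). If $b$ is $L$-attainable and $\lambda=L$, that policy has $\mathbb E e^{-L(R-b)}\le2$. Hence $\Pr(R<b-\epsilon)\le2e^{-L\epsilon}$, and the shortfall is at most $2/L$. No choice of $\lambda$ improves this order.

**Proposition 2 (Limits of the Standard Surrogates).** In each of the following one-step problems, $b=1/2$ is $L$-attainable.

(a) There is a problem in which $b$ can be reached surely, but for every $\kappa\ge0$ the maximizer of the APO objective $\mathbb ER-\kappa\operatorname{Var}R$ earns $b-1/20$ with probability $1/2$.

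(b) For each $L\ge1$, there is a problem in which, for every $\lambda\in[0,\infty]$, the entropic maximizer earns $b-1/(8L)$ with probability $1/2$.

Part (b) also covers any rule that selects among entropic maximizers, including those of Hau et al. (2022) and Marthe et al. (2025). The worst-case losses below answer **Q2**.

| Method | Policy | Expected shortfall | Slack at confidence 0.99 |
|---|---|---|---|
| Mean–variance, best $\kappa$ | stationary | $\Theta(1)$ | $\Theta(1)$ |
| Entropic, best $\lambda$ | Markov | $\Theta(1/L)$ | $\Theta(1/L)$ |
| RFPO | stationary | $O(1/L^2)$ | $\exp(-\Omega(L^{1/3}))$ |
| Lower bound | Markov | $\Omega(1/L^2)$ | $\exp(-O(L))$ |

## 6 Conclusion and Future Work

A bound that can be met with very high confidence can almost be met without memory, whatever the horizon and the state space. The price is mainly in confidence. Starting from a failure probability $e^{-L}$, a stationary policy may have to lose order $1/L$ with probability of order $1/L$, and RFPO matches the resulting shortfall.

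We have not closed the gap in Theorem 1(c). For fixed $\eta$, the order of $L^\star$ lies between $\log(1/\epsilon)$ and $\log^3(1/\epsilon)$. Our constants are large, and we have not analyzed sampling or function approximation.

## A Related Works

**Policies with Memory.** Threshold and quantile objectives have exact dynamic programs on an augmented state space (White, 1993; Li et al., 2022; Hau et al., 2023). Tangri and Calliess (2026) combine augmentation with Cantelli's inequality and trust regions. Gilbert et al. (2016) and Mannor and Tsitsiklis (2011) give examples in which restricted policies are strictly suboptimal. Theorem 1 is a quantitative statement, in the spirit of the adaptivity gaps of Dean et al. (2008).

**Entropic Surrogates.** Exponential utility in MDPs goes back to Howard and Matheson (1972) and Chung and Sobel (1987). The closest works to ours are Hau et al. (2022) and Marthe et al. (2025), who use it as a proxy for tail objectives with Markov policies. Proposition 2(b) gives the limit of that approach.

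**Nested Risk Measures.** Our $V_0$ is essentially the nested entropic value (Hansen and Sargent, 1995; Bäuerle and Glauner, 2022). Iancu et al. (2015) compare nested and static coherent risk measures. Jonnalagadda et al. (2026) compare the nested and static entropic values of a fixed policy. Our benchmark is instead the best tail probability over all policies.

**Borrowed Tools.** The functional $\rho_j$ is a shortfall risk measure (Föllmer and Schied, 2002), used in Bellman equations by Shen et al. (2014). Lemma 3 is a version of Lundberg's ruin inequality. Reading a stopping probability from the dependence of a value on a fee is the idea behind Whittle's (1980) retirement option and the envelope argument of Myerson (1981). The hard instances adapt the gambler's strategy of betting until a debt is recovered.

## B Lower Probability Bound

We first show that $V_J$ dominates every attainable bound (B.2). We then bound the failure probability at one scale (B.3), and its increase from one scale to the next (B.4).

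### B.1 Preliminaries

Each $\alpha_j$ is positive, nonincreasing and at most $\lambda_j$. Also $\alpha_{j-1}\le\alpha_j$.

**Lemma 1.**

(a) $\ell_j(x+z)\le e^{\lambda_jz}\ell_j(x)$ for $z\ge0$.

(b) $\rho_j$ is monotone, $\rho_j(0)=0$, and $\rho_j(Y+z)=\rho_j(Y)+z$. Moreover, $\rho_j(Y)\ge z$ if and only if $\mathbb E\ell_j(z-Y)\le1$.

(c) $\rho_j\le\rho_{j-1}$.

*Proof.* For (a), integrate $\ell_j'(u+z)\le e^{\lambda_jz}\ell_j'(u)$. Part (b) holds because $\ell_j$ increases strictly and continuously from $0$ to $\infty$, with $\ell_j(0)=1$. For (c), the ratio $\ell_{j-1}'/\ell_j'$ is nonincreasing. So $\ell_{j-1}=\psi\circ\ell_j$ with $\psi$ concave and $\psi(1)=1$. Jensen's inequality gives $\mathbb E\ell_{j-1}(\rho_j(Y)-Y)\le1$. ∎

By (b), the right-hand sides of (2) and (3) are monotone $\gamma$-contractions in the supremum norm, so the solutions exist and are unique. We use the usual *comparison principle* for such a map $\Phi$. If $v\le\Phi v$, then $v$ is at most the fixed point, and if $v\ge\Phi v$, it is at least the fixed point.

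Let $\underline v(s)$ and $\overline v(s)$ be the least and greatest possible returns from $s$. Call a state $s$ *$j$-sound* if $Z_j(s)\le(T_j^{\pi_j}Z_j)(s)$.

**Lemma 2.**

(a) $\underline v\le V_J\le\dots\le V_0\le1$.

(b) $Z_{j+1}\le Z_j^k\le Z_j^{k-1}\le V_j$ for $j<J$ and $1\le k\le m_j$.

(c) If $s$ is not $j$-sound, then $j\ge1$ and $Z_j(s)\le V_{j-1}(s)-2^{-j-1}$.

*Proof.* We have $T_j^a\underline v\ge\underline v$ and $T_0^a\overline v\le\overline v$. We also have $T_j^aV_{j-1}\le T_{j-1}^aV_{j-1}\le V_{j-1}$. Comparison gives (a).

We prove (b) and (c) by downward induction. For $j=J$, part (c) is immediate from (2). Assume (c) for $j+1$. At a $(j+1)$-sound state, Lemma 1(c) gives $Z_{j+1}\le T_j^{\pi_{j+1}}Z_{j+1}$. At any other state,
$$
Z_{j+1}\le V_j-2^{-j-2}=V_j-m_j/\lambda_j\le V_j-k/\lambda_j .
$$
Comparison gives $Z_{j+1}\le Z_j^k$. The other inequalities in (b) also follow by comparison, since the right-hand side of (3) decreases in $k$ and $T_j^aV_j\le V_j$.

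For (c), a state in the second case of (4) is $j$-sound by (3). Consider a state $s$ in the first case. If $V_j(s)=(T_j^{g_j}V_j)(s)$, then $Z_j\ge V_j-k_j/\lambda_j$ gives
$$
(T_j^{g_j}Z_j)(s)\ge V_j(s)-\gamma k_j/\lambda_j\ge Z_j(s).
$$
Otherwise $j\ge1$ and $Z_j(s)\le V_j(s)=V_{j-1}(s)-2^{-j-1}$. ∎

### B.2 Optimality Bound

For $x\ge0$, define

$$
I_j(x)\doteq\int_0^x\exp\Big(\int_0^u\alpha_j(v/2)\,dv\Big)du,\qquad\Theta_j\doteq e^{-11(m_0+\dots+m_j)}I_j,\qquad h_j\doteq\Theta_j^{-1}.
$$

**Proposition 3 (Optimality Bound).** For all $j$, $s$, $\sigma$ and $y\le1$,
$$
V_j(s)\ge y-h_j\big(\Pr{}_s^\sigma(R<y)\big).
$$

*Proof.* We first record three facts.

*Fact 1: $h_j(1)\ge1$.* The difference $\alpha_j(v/2)-\alpha_{j-1}(v/2)$ is at most $\lambda_j$, and it vanishes for $v>2^{1-j}$. Hence $I_j\le e^{8m_j}I_{j-1}$. Since $I_0(1)\le e^{4m_0}$, we get $\Theta_j(1)\le1$.

*Fact 2: if $j\ge1$ and $x\ge2^{-j}$, then $\Theta_j(x)\le\Theta_{j-1}(x-\phi)$, where $\phi=2^{-j-1}$.* Shifting the argument by $\phi$ multiplies $I_{j-1}'$ by at most $e^{\lambda_j\phi}=e^{2m_j}$. As $x\ge2\phi$,
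$$
I_{j-1}(x)-I_{j-1}(x-\phi)\le e^{2m_j}\big(I_{j-1}(x-\phi)-I_{j-1}(x-2\phi)\big).
$$
Thus $I_j(x)\le e^{8m_j}(1+e^{2m_j})I_{j-1}(x-\phi)\le e^{11m_j}I_{j-1}(x-\phi)$.

*Fact 3: if $0\le x\le2^{-j}$, then $z\mapsto\ell_j(h_j(z)-x)$ is increasing and concave.* It suffices that $\ell_j'(u-x)/\Theta_j'(u)$ be nonincreasing, that is, $\alpha_j(u-x)\le\alpha_j(u/2)$ for $u\ge0$. If $u\le2^{1-j}$, the right-hand side is $\lambda_j$. Otherwise $u-x\ge u/2$.

Now use induction on $j$. Let $\Delta\ge0$ be the least number such that
$$
V_j(s)\ge y-h_j\big(\Pr{}^\sigma_s(R<y)\big)-\Delta
$$
for all $s$, $\sigma$ and $y\le1$. It is finite because $V_j\ge0$. Fix $s,\sigma,y$, and put $F=\Pr_s^\sigma(R<y)$ and $x=h_j(F)$.

Suppose first that $x\ge2^{-j}$. If $j=0$, then $y-x\le0\le V_0(s)$. If $j\ge1$, Fact 2 gives $h_{j-1}(F)\le x-\phi$. The induction hypothesis then gives $V_j(s)\ge V_{j-1}(s)-\phi\ge y-x$.

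Suppose next that $x<2^{-j}$. Let $F'$ be the conditional probability of $R<y$ given the first transition $(a,s')$. Some action $a$ used by $\sigma$ has $\mathbb E_{s'}F'\le F$. Fix it, and put $y'=(y-r)/\gamma$. We claim that
$$
r+\gamma V_j(s')\ge y-h_j(F')-\gamma\Delta. \tag{6}
$$
If $y'\le1$, apply the definition of $\Delta$ to $s'$, $y'$ and the continuation of $\sigma$, and multiply by $\gamma$. If $y'>1$, then $F'=1$, so the right-hand side of (6) is at most $0$ by Fact 1. The left-hand side is at least $r+\gamma\underline v(s')\ge0$.

By Fact 3 and Jensen's inequality, $\mathbb E\,\ell_j(h_j(F')-x)\le\ell_j(h_j(F)-x)=1$. Hence $\rho_j(-h_j(F'))\ge-x$. With (6), this gives $V_j(s)\ge(T_j^aV_j)(s)\ge y-x-\gamma\Delta$.

The two cases show that $\Delta\le\gamma\Delta$, so $\Delta=0$. ∎

### B.3 Ruin Bound

Fix the initial state $s_0$ and the slacks $\epsilon_j$. Along any trajectory, define the *remaining target* and the *surplus* at scale $j$ by

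$$
y_t^j\doteq\gamma^{-t}\Big(V_J(s_0)-\sum_{i\ge j}\epsilon_i-\sum_{u<t}\gamma^ur_u\Big),\qquad U_t^j\doteq Z_j(s_t)-y_t^j .
$$

Let $\zeta_j$ be the first time $t$ at which $U_t^j<0$ or the following *exit condition* holds:

$$
V_{j-1}(s_t)-y_t^j\ge2^{-j-1}\quad\text{if }j\ge1,\qquad\qquad y_t^0\le0\quad\text{if }j=0 .
$$

*Ruin at scale $j$* is the event $\{\zeta_j<\infty,\ U^j_{\zeta_j}<0\}$. Let $f_j$ be its probability under $\pi_j$, for given fees.

**Lemma 3.** Let $\nu$ be a stopping time. Under $\pi_j$, on the event $\{\nu\le\zeta_j,\ \nu<\infty\}$, the conditional probability of ruin at scale $j$ given the history up to $\nu$ is at most $\min\{1,e^{-\lambda_jU_\nu^j}\}$.

*Proof.* Let $t<\zeta_j$. Lemma 2(a,b) gives $0\le U_t^j\le2^{-j}$. The state $s_t$ is $j$-sound, since otherwise Lemma 2(c) and $U_t^j\ge0$ would imply the exit condition. Put $X=r_t+\gamma Z_j(s_{t+1})-Z_j(s_t)$. Then $\gamma U_{t+1}^j=U_t^j+X$, and $\mathbb E_t\ell_j(-X)\le1$ by soundness. Moreover,

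$$
\min\{1,e^{-\lambda_jU^j_{t+1}}\}\le\min\{1,e^{-\lambda_j(U_t^j+X)}\}\le e^{-\lambda_jU_t^j}\,\ell_j(-X).
$$

For the last inequality, $\ell_j(-X)=e^{-\lambda_jX}$ if $-X\le2^{-j}$. Otherwise the right-hand side is at least $1$, because $U_t^j\le2^{-j}$.

So $\min\{1,e^{-\lambda_jU^j_t}\}$, stopped at $\zeta_j$, is a bounded supermartingale. It equals $1$ at ruin, and optional stopping completes the proof. ∎

### B.4 Switching Bound

**Proposition 4 (Switching Bound).** Fix $j<J$ and the fees of all scales $i>j$. Let $f_j^k$ be the value of $f_j$ when $k_j=k$. Then

$$
\frac1{m_j}\sum_{k=1}^{m_j}f_j^k\le f_{j+1}+\frac4{m_j}\,\omega(\lambda_j\epsilon_j).
$$

*Proof.* Write $\lambda,\ell,m,\zeta$ for $\lambda_j,\ell_j,m_j,\zeta_{j+1}$. **All expectations are under $\pi_{j+1}$, which does not depend on $k$.** For $0\le k\le m$, put

$$
U_t(k)=Z_j^k(s_t)-y_t^j,\qquad N_t(k)=e^{-\lambda U_t(k)} .
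$$

Let $\tau_k$ be the first time at which $Z_j^k(s_t)=V_j(s_t)-k/\lambda$. Since $y_t^j=y_t^{j+1}-\gamma^{-t}\epsilon_j$, Lemma 2(b) and the definition of $\zeta$ give

$$
\gamma^{-t}\epsilon_j\le U_t(k)<\gamma^{-t}\epsilon_j+2^{-j-2}\qquad(t<\zeta). \tag{7}
$$

*Step 1: decomposition.* Fix $k\ge1$, and let $\nu=\min\{\tau_k,\zeta\}$. By (4), the history up to $\nu$ has the same law under $\pi_j$ and under $\pi_{j+1}$. By (7), ruin at scale $j$ cannot occur before $\nu$. Lemma 3 therefore gives
$$
f_j^k\le\mathbb E\big[\min\{1,N_\nu(k)\};\ \nu<\infty\big].
$$

If $\nu=\zeta<\infty$, then either there is ruin at scale $j+1$ or the exit condition holds. In the second case, $Z_j^k\ge V_j-k/\lambda$ and $2^{-j-2}=m/\lambda$ give $U_\zeta(k)\ge(m-k)/\lambda+\epsilon_j$. Hence

$$
f_j^k\le f_{j+1}+e^{-(m-k)-\lambda\epsilon_j}+\mathbb E\big[N_{\tau_k}(k);\ \tau_k<\zeta\big]. \tag{8}
$$

*Step 2: neighboring fees.* Let $D=Z_j^{k-1}-Z_j^k\ge0$, and put

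$$
W_t(k)=\big(N_t(k)-N_t(k-1)\big)\mathbf 1\{t<\zeta\}=N_t(k)\big(1-e^{-\lambda D(s_t)}\big)\mathbf 1\{t<\zeta\}\in[0,1].
$$

We claim that

$$
\gamma\,\mathbb E_tW_{t+1}(k)\le W_t(k)\qquad\text{on }\{t<\tau_k\}. \tag{9}
$$

Both sides vanish if $t\ge\zeta$, so assume $t<\zeta$. Put $X=r_t+\gamma Z_j^k(s_{t+1})-Z_j^k(s_t)$ and $D'=D(s_{t+1})$.

Since $t<\tau_k$, the second term attains the maximum in (3), so $\mathbb E_t\ell(-X)=1$. Since $Z_j^{k-1}\ge T_j^{\pi_{j+1}}Z_j^{k-1}$, we have $\mathbb E_t\ell(-X-\gamma D'+D(s_t))\ge1$. Lemma 1(a) then gives $\mathbb E_t\ell(-X-\gamma D')\ge e^{-\lambda D(s_t)}$. Subtracting,

$$
1-e^{-\lambda D(s_t)}\ge\mathbb E_t\big[\ell(-X)-\ell(-X-\gamma D')\big]. \tag{10}
$$

The integrand is nonnegative. On $\{t+1<\zeta\}$, (7) gives $-X=U_t(k)-\gamma U_{t+1}(k)<2^{-j-2}$. On this event $\ell$ is exponential at both arguments, so the integrand equals
$$
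e^{-\lambda X}(1-e^{-\lambda\gamma D'})\ge\gamma e^{-\lambda X}(1-e^{-\lambda D'}).
$$
On the same event $U_{t+1}(k)\ge0$, so $N_{t+1}(k)\le e^{-\lambda\gamma U_{t+1}(k)}=N_t(k)e^{-\lambda X}$. Multiplying (10) by $N_t(k)$ proves (9).

*Step 3: summation over time.* Inequality (9) implies
$$
\mathbb E[W_{t+1}(k);\tau_k=t+1]+\mathbb E[W_{t+1}(k);t+1<\tau_k]\le\mathbb E[W_t(k);t<\tau_k]+(1-\gamma)\mathbb EW_{t+1}(k).
$$
At time $\tau_k$ we have $D\ge1/\lambda$, because $Z_j^{k-1}\ge V_j-(k-1)/\lambda$. Summing over $t$ therefore yields

$$
(1-e^{-1})\,\mathbb E\big[N_{\tau_k}(k);\tau_k<\zeta\big]\le\mathbb EW_0(k)+(1-\gamma)\sum_{t\ge1}\mathbb EW_t(k). \tag{11}
$$

*Step 4: summation over fees.* On each trajectory, the sum over $k$ telescopes. By (7),
$$
\sum_{k=1}^mW_t(k)\le N_t(m)\mathbf 1\{t<\zeta\}\le\exp(-\lambda\epsilon_j\gamma^{-t}).
$$
For $x>0$, the inequality $1-\gamma\le\log(1/\gamma)$ gives
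$$
(1-\gamma)\sum_{t\ge1}e^{-x\gamma^{-t}}\le\sum_{t\ge1}\int_{x\gamma^{1-t}}^{x\gamma^{-t}}\frac{e^{-v}}v\,dv=\int_x^\infty\frac{e^{-v}}v\,dv .
$$
So the right-hand sides of (11) sum over $k$ to at most $\omega(\lambda\epsilon_j)$. The middle terms of (8) sum to at most $e^{-\lambda\epsilon_j}/(1-e^{-1})$. Since $2/(1-e^{-1})<4$, averaging (8) over $k$ completes the proof. ∎

### B.5 Proof of Theorem 2

Part (i) is Lemma 2(b). Part (ii) follows from Proposition 3, because $I_J(x)\ge x$ gives $h_J(F)\le e^{11M}F$.

For (iii), we have $U_0^J=\epsilon_J$, so Lemma 3 gives $f_J\le e^{-\lambda_J\epsilon_J}$. By Proposition 4, $\mathbb E_{\rm fees}f_0$ is at most the stated bound.

It remains to check that $R\ge V_J(s_0)-\sum_j\epsilon_j$ when there is no ruin at scale $0$. If $\zeta_0<\infty$, then $y_{\zeta_0}^0\le0$, and the remaining return is nonnegative. If $\zeta_0=\infty$, then $\gamma^ty_t^0\le\gamma^tZ_0(s_t)\le\gamma^t$ for all $t$, and we let $t\to\infty$. ∎

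### B.6 Proof of Theorem 1

**Upper bounds.** Probabilities and expectations here include the draw of the fees. Some draw does at least as well as the average, and it gives the required deterministic stationary policy.

Use the schedule (5). For $\theta>0$, take $\epsilon_j=\frac\theta{16}2^{-|j-q|/4}$, so that $\sum_j\epsilon_j<\theta$. Put $x=m2^q\theta/4$. Since $m_J=1$, Theorem 2(iii) gives

$$
\Pr\big(R<V_J(s_0)-\theta\big)\le\frac4m\Big[\sum_{i\ge0}2^{i/4}\omega(x2^{i/2})+\sum_{i=1}^q\omega(x2^{-5i/4})\Big]. \tag{12}
$$

If $b$ is $L$-attainable, then $b\le1$, and Theorem 2(ii) gives

$$
\mathbb E\big(b-V_J(s_0)\big)_+\le e^{11(q+13)m-L}. \tag{13}
$$

(a) We may assume $L\ge300$. Take $q=0$ and $m=\lfloor L/300\rfloor$. Since $\int_0^\infty\omega=2$, integrating (12) over $\theta$ gives
$$
\mathbb E(V_J(s_0)-R)_+\le\frac{32}{m^2}\sum_{i\ge0}2^{-i/4}\le\frac{202}{m^2}.
$$
Adding (13) gives $\mathbb E(b-R)_+\le202/m^2+e^{-L/2}=O(L^{-2})$.

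(b, c) We have $\omega(x)\le2e^{-x}$ for $x\ge1$, and $\omega(x)\le2+\log(1/x)$ for $x\le1$. So for $x\ge1$, the two sums in (12) are at most $6e^{-x}$ and $3q^2$. Take $\theta=\epsilon/2$ and apply Markov's inequality to (13). Whenever $x=m2^q\epsilon/8\ge1$,

$$
\Pr(R<b-\epsilon)\le\frac2\epsilon\,e^{11(q+13)m-L}+\frac{24e^{-x}+12q^2}m. \tag{14}
$$

For (b), take $q=0$ and $m=\lceil48\epsilon^{-1}\log(e\epsilon/\eta)\rceil$. For (c), take $q=\lceil\log_2(\eta/\epsilon)\rceil$ and $m=\lceil(48+24q^2)/\eta\rceil$. In both cases $x\ge1$, and the second term of (14) is at most $\eta/2$. The first term is at most $\eta/2$ once
$$
L\ge11(q+13)m+\log\frac4{\epsilon\eta},
$$
which has the claimed order.

**Lower bounds.** Apply Proposition 1, in which $1/4$ is $L$-attainable for all $L\le nB\log(1/p)$.

(a) Take $B=1$, $p=1/e$ and $n=\lceil L\rceil$. Every Markov policy has shortfall at least $1/(48en^2)$.

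(b) Take $B=1$, $n=\lfloor1/(25\epsilon)\rfloor$ and $p=\eta/(e\epsilon)$. Then $d>\epsilon$ and $p/(2n)>\eta$. Hence $L^\star\ge n\log(e\epsilon/\eta)$.

(c) Take $p=1/e$, $n=\lfloor1/(25\eta)\rfloor$ and $B=\lfloor\log(1/\epsilon)/\log(1/\eta)\rfloor$. Then $d\ge(24n)^{-B}>\eta^B\ge\epsilon$ and $p/(2n)>\eta$. Hence $L^\star\ge nB$. ∎

### B.7 Proof of Corollary 1

Divide the rewards by $2N$ and use the embedding of Section 2.1. Take $\epsilon=1/(4N)$. By integrality, missing the scaled threshold by at most $\epsilon$ means reaching it.

Every $Z_j^k$ vanishes at the absorbing state, so $W_t(k)=0$ for $t\ge H$. Also $(1-\gamma)H\le\log2$. Step 4 of Proposition 4 therefore holds with $2e^{-x}$ in place of $\omega(x)$. Consequently (14) holds with $8q$ in place of $12q^2$.

The claim is trivial unless $L\ge C\log^2(2N)$. Take $q=\lceil\log_2(32N)\rceil$ and $m=\lfloor L/(22(q+13))\rfloor\ge1$. Then $x\ge1$, and the failure probability is at most
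$$
8Ne^{-L/2}+\frac{24+8q}m=O\Big(\frac{\log^2(2N)}L\Big).\qquad∎
$$

## C Hard Instances

### C.1 Proof of Proposition 1

**Construction.** The problem has a finite horizon. Its total reward is a final payment of $1/4$ plus the gains and losses described below.

There are decision states $1,\dots,nB$, called *rungs*, divided into $B$ consecutive blocks of $n$. A rung $i$ in block $j$ has loss $d_i=d(8n)^{j-1}$ and prize $G_i=d+\sum_{i'<i}d_{i'}$. It offers two actions.

- *Stop* ends the episode.
- *Bet* loses $d_i$ with probability $p$ and moves to rung $i+1$. Otherwise it wins $G_i$ and moves to a uniformly random rung of the next block. If the destination does not exist, the episode ends.

At the start, with probability $1/2$ the agent loses $d$ and goes to rung $1$. Otherwise it goes, with no loss, to a uniformly random rung of block $1$. Each connection passes through its own waiting states, so that rung $i$ can be visited only at time $2i$.

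A prize in block $j$ is at most $\frac{15}7nd(8n)^{j-1}$, and each block gives at most one prize. The total gain in blocks $1,\dots,j$ is therefore at most
$$
3nd(8n)^{j-1}=\tfrac38\,d(8n)^j. \tag{15}
$$
The same bound holds for the total loss. For $j=B$ it equals $1/8$. So every remaining total reward lies in $[0,1/2]$, and the embedding of Section 2.1 applies.

**A policy with memory.** Bet exactly when the sum of the gains and losses so far is negative. An agent that starts with the loss has sum $-G_i$ at rung $i$, until its first win brings the sum to $0$. The other agents stop at once. Thus $R<1/4$ requires $nB$ consecutive losses.

**Markov policies.** Each rung is visited at most once, at a fixed time. So every randomized Markov policy is a mixture of deterministic ones, and it suffices to treat these. Let $i+1$ be the first rung at which the policy stops, with $i=nB$ if it never stops. If $i=0$, then $R=1/4-d$ with probability at least $1/2$.

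Otherwise, let rung $i$ lie in block $j$. With probability at least $1/2$, the agent enters block $j$ at a uniformly random rung. For $j=1$, this holds by construction. For $j\ge2$, the policy bets at all earlier rungs, so the only alternative is a loss at the last rung of block $j-1$. That has probability at most $p\le1/2$.

Hence, with probability at least $p/(2n)$, the agent enters block $j$ at rung $i$ in this way, loses $d(8n)^{j-1}$, and ends the episode. If $j=1$, its net loss is $d$. If $j\ge2$, then by (15) its net loss is at least $\frac58d(8n)^{j-1}\ge d$. ∎

### C.2 Proof of Proposition 2

(a) The first action pays $1/2$ with probability $0.95$, and $1$ otherwise. Its mean is $0.525$ and its variance is $0.011875$. The second pays $0.45$ or $0.65$ with equal probabilities. Its mean is $0.55$ and its variance is $0.01$. Variance is concave under mixing, so the second action is the unique maximizer for every $\kappa\ge0$.

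(b) The first action pays $1/2$ with probability $1-e^{-L}$, and $0$ otherwise. The second pays $1/2-1/(8L)$ or $1$ with equal probabilities. With $u=\lambda/2$, the two values of $\mathbb Ee^{-\lambda(R-1/2)}$ are
$$
A_1(u)=1+e^{-L}(e^u-1),\qquad A_2(u)=\tfrac12\big(e^{u/(4L)}+e^{-u}\big).
$$
The function $A_2$ is convex, with $A_2(0)=1$ and $A_2(2L)\le\frac12(e^{1/2}+e^{-2})<1$. So $A_2<1<A_1$ on $(0,2L]$. For $u\ge2L$, we have $A_1(u)\ge e^{u/2}>A_2(u)$. The second action also has the larger mean ($\lambda=0$) and the larger minimum ($\lambda=\infty$). It is therefore the unique maximizer for every $\lambda$. ∎

## D RFPO Pseudocode

**Input:** an MDP and integers $m_0,\dots,m_J$, for example those of (5).

1. For $j=0,\dots,J$, solve (2) for $V_j$ and record the greedy policy $g_j$.
2. Set $\pi_J=g_J$.
3. For $j=J-1,\dots,0$, draw $k_j$ uniformly from $\{1,\dots,m_j\}$, solve (3) with $k=k_j$, and define $\pi_j$ by (4).

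**Output:** the policy $\pi_0$ and the bound $V_J$.
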